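# Locally Optimal Private Sampling without Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private sampling, a client holds a distribution $P$ and releases one sample that resembles a draw from $P$, subject to local differential privacy (LDP). Ghoukasian, Lee and Asoodeh (NeurIPS'25) found the exact minimax risk when $P$ lies in a neighborhood of a known public distribution. We show that the center of the neighborhood need not be known. Clients who arrive one after another can learn it from their own releases, with no additional privacy budget. On continuous spaces, under pure or Gaussian LDP, the exact local minimax risk is asymptotically attainable if and only if the class of possible centers is totally bounded. For $K$ possible centers, $T$ clients and $\varepsilon\le1$, the optimal total excess risk has order $\min\{T,\sqrt{T\log K}/\varepsilon\}$. One protocol attains this rate for all bounded $f$-divergences, and the construction applies to functional LDP in general. Under pure LDP we also remove the neighborhood assumption. For arbitrary clients, a second protocol competes in squared Hellinger distance with the best of $K$ samplers of bounded radius, at the same optimal rate.

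## 1 Introduction

Local differential privacy [13] lets individuals randomize their data before anyone else sees it. When a client holds a whole dataset, it is natural to model that dataset as a distribution $P$ and to ask for a private sample from it. This is the locally private sampling problem of Husain et al. [12].

The quality of a private sampler depends on the reference distribution around which it is built. Husain et al. take the reference as given. Park et al. [15] choose the one that is best in the worst case, but the resulting risk is nearly maximal on large alphabets. Ghoukasian et al. [10] obtain a much smaller, dimension-free risk by assuming that $P$ is within a factor $\gamma$ of a public distribution. Their sampler needs that distribution exactly.

This leaves open whether the gain comes from the similarity between clients or from the public data. In statistics, one asks that a local minimax bound be attained by a procedure that is not told where to localize. Ghoukasian et al. also suggest that the public data might come from the privatized releases of other users, but they do not analyze such a scheme.

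There are two obstacles. First, locally private selection among $K$ distributions takes $\Omega(K)$ users when each holds one record [11]. Second, an optimal sampler already exhausts the privacy budget. A client who helps to locate the center therefore seems to have to sacrifice its sample, and the usual balance between exploration and exploitation gives an excess risk of order $T^{2/3}$.

We overcome both. The extent to which a client falls outside a neighborhood is an inner product of two bounded vectors, so one private bit is informative about all candidates at once. Moreover, averaging candidates that disagree leaves slack in the sampler. The slack pays for asking for that bit with a probability proportional to the disagreement. The variance of the answer is also proportional to the disagreement, and the two factors cancel.

**Contributions.**

- We give a protocol that attains the local minimax risk of [10] without knowing the center, under functional LDP and for all bounded $f$-divergences at once. Its total excess risk is $O(\sqrt{T\log K})$ on every sample space (Theorem 4.1).
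- We prove matching lower bounds and characterize the classes of centers for which this adaptation is possible (Theorem 4.2 and Corollary 4.3).
- Under pure LDP we prove an oracle inequality with leading constant one and no assumption on the clients (Section 5). It adapts to both the center and the radius. On a finite alphabet, it yields vanishing average Hellinger regret against every $\varepsilon$-LDP sampler.

**Related work.** Besides [10, 12, 15], Zamanlooy et al. [19] study samplers that preserve a known public prior. Lee et al. [14] and Asoodeh [2] treat several samples per client. Takakura et al. [17] observe that every pure-LDP sampler is confined to a band around a base measure, and they optimize this measure for the worst-case Wasserstein loss. In all these works the reference is fixed before any client is seen.

With one record per user, polynomial dependence on $K$ is unavoidable in hypothesis selection [11] and in online distribution learning [16]. Our bounds do not contradict these results, because our clients hold distributions. Ghazi et al. [9] showed that users with many records from a common distribution can learn with few participants. Our clients have different distributions, and each must release an accurate sample of its own.

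Several of our tools are known. We use label-efficient exponential weights [4], a Gaussian halfspace randomizer in the style of [1, 7], and Hilbert space factorization as in [8]. Van der Hoeven [18] pays for randomization out of the gap in a surrogate loss, and Castro et al. [3] query labels according to the disagreement among experts. Our converse combines the packing argument of [10] with a fair division in the manner of Dubins and Spanier [6].

**Notation.** The sample space $\mathcal X$ carries a $\sigma$-finite measure $\mu$, and all integrals are with respect to $\mu$. Inputs, centers and the outputs of competing samplers have densities, written in lowercase. We write $[k]=\{1,\dots,k\}$, $x_\pm=\max\{\pm x,0\}$ and $\mathrm{clip}(x;s_1,s_2)=\max\{s_1,\min\{s_2,x\}\}$. Total variation distance is $\mathrm{TV}$, and $D_f^B$ is the $f$-divergence between Bernoulli distributions. Throughout, $K\ge2$.

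## 2 Preliminaries

For convex $f$ with $f(1)=0$, let $D_f(P\|Q)=\int qf(p/q)$, with the usual conventions. It is at most $M_f=f(0)+\lim_{x\to\infty}f(x)/x$. We call the divergence *bounded* if $M_f<\infty$. Examples are total variation, squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$, and $E_\gamma(P\|Q)=\int(p-\gamma q)_+$.

**Definition 2.1 (Functional LDP [5]).** Let $g$ be a symmetric trade-off function. A channel is *$g$-FLDP* if $\mathbb E_{P}\phi\le1-g(\mathbb E_{P'}\phi)$ for all inputs $P,P'$ and all $[0,1]$-valued functions $\phi$ of the output.

The function $g$ is convex, continuous and nonincreasing. By [5], $g$-FLDP is equivalent to $(\beta,\delta_g(\beta))$-LDP for all $\beta\ge0$, where $\delta_g(\beta)=\max_x\{1-g(x)-e^\beta x\}$.

We use two parameters of $g$. Let $\tau=1-2x_g$, where $g(x_g)=x_g$, and assume $\tau>0$. Let $\chi_g^2$ be the supremum of the $\chi^2$-divergence between two output distributions of a $g$-FLDP channel. Their values in the two standard cases are:

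| Privacy notion | $\tau$ | $\chi_g^2$ |
|---|---|---|
| Pure $\varepsilon$-LDP | $\tanh(\varepsilon/2)$ | $e^{-\varepsilon}(e^\varepsilon-1)^2$ |
| Gaussian LDP ($\nu$-GLDP) | $2\Phi(\nu/2)-1$ | $e^{\nu^2}-1$ |

As in [10], fix an integer $\gamma\ge2$ and let $N_\gamma(H)=\{P:h/\gamma\le p\le\gamma h\}$. Define
$$
\lambda=\inf_{\beta\ge0}\frac{e^\beta-1+(\gamma+1)\delta_g(\beta)}{(1-1/\gamma)e^\beta+\gamma-1},\qquad r_1=\frac1{\gamma-\lambda(\gamma-1)},\qquad r_2=\frac{\gamma}{1+\lambda(\gamma-1)}.
$$
We assume $\lambda<1$, since otherwise the identity sampler is private on $N_\gamma(H)$. Put
$$
\mathcal R_f=\frac{1-r_1}{r_2-r_1}f(r_2)+\frac{r_2-1}{r_2-r_1}f(r_1).
$$

**Theorem 2.2 ([10, Theorems 3.6 and 4.1]).** Suppose $\mathcal X$ splits into $\gamma+1$ sets of equal $H$-measure, as it does when $\mu$ is atomless. Then
$$
\inf_{\mathbf Q\ g\text{-FLDP}}\ \sup_{P\in N_\gamma(H)}D_f(P\|\mathbf Q(P))=\mathcal R_f,
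$$
and $\mathbf Q(P)=\lambda P+(1-\lambda)H$ is optimal on $N_\gamma(H)$.

For other centers, $\mathcal R_f$ remains an upper bound on the local minimax risk. We now let many clients act in sequence.

**Definition 2.3 (Protocol).** In round $t=1,\dots,T$, the earlier releases determine a channel that is $g$-FLDP over all inputs. A new client applies it to its distribution $P_t$. The release consists of a sample $Y_t\in\mathcal X$ and possibly a side message. We write $\mathbf Q_t(P)$ for the law of $Y_t$ on input $P$, given the earlier releases.

The sample and the side message share one privacy budget, and each client acts once. As in the one-shot minimax problem, the input is chosen after the sampler, so $P_t$ may depend on the past.

For a class $\mathcal H$ of possible centers, define the *price of adaptation*
$$
\mathcal E_T(\mathcal H,f)=\inf_{\text{protocols}}\ \sup_{H\in\mathcal H}\ \sup_{P_1,\dots,P_T\in N_\gamma(H)}\ \mathbb E\sum_{t=1}^T\big[D_f(P_t\|\mathbf Q_t(P_t))-\mathcal R_f\big]_+ .
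$$
The inner supremum ranges over all adaptive, possibly random, choices. Because of the positive part, a well-served client cannot compensate for a badly served one.

## 3 Learning from private probes

Both of our protocols learn through the following routine. It has parameters $R,S,\kappa>0$ and learning rate $\eta=\sqrt{\log K/(2\kappa T)}$. It maintains a probability vector $w$ on $[K]$, initially uniform. We omit the round index when it is clear.

In each round, the earlier releases determine a probability $\rho$ and vectors $\Psi_1,\dots,\Psi_K$ in a Hilbert space such that
$$
\rho\ge\eta S,\qquad\max_j\|\Psi_j\|\le S,\qquad\sum_jw_j\|\Psi_j\|^2\le\kappa\rho. \tag{1}
$$
The client computes a vector $u$ with $\|u\|\le R$. With probability $\rho$, independently of its input, it sends a *probe*:

1. It draws a centered Gaussian vector $(G_0,\dots,G_K)$ with $\mathbb EG_0^2=1$, $\mathbb EG_0G_j=\langle u,\Psi_j\rangle/R$ and $\mathbb EG_iG_j=\langle\Psi_i,\Psi_j\rangle$ for $i,j\ge1$.
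2. It sets $B=\pm\,\mathrm{sign}(G_0)$ with probabilities $(1\pm\tau)/2$ and releases $(B,G_1,\dots,G_K)$.

After a probe, each $w_j$ is multiplied by $\exp(\eta BG_j/\rho)$ and $w$ is renormalized. In other rounds $w$ is unchanged.

**Proposition 3.1.** A probe is $g$-FLDP. Under (1), for every $k\in[K]$,
$$
\mathbb E\sum_{t=1}^T\Big\langle u_t,\ \Psi_{t,k}-\sum_jw_{t,j}\Psi_{t,j}\Big\rangle\le\frac{4R}{\tau}\sqrt{\kappa T\log K}.
$$

The rest of the paper builds samplers that probe as often as (1) requires at almost no cost in accuracy.

## 4 Local minimax-optimal sampling with an unknown center under functional LDP

Let $H_1,\dots,H_K$ be candidate centers. We measure how far $P$ falls outside $N_\gamma(H)$ by
$$
v(P,H)=\int\big[(p/\gamma-h)_++(h-\gamma p)_+\big]=\tfrac1\gamma E_\gamma(P\|H)+E_\gamma(H\|P).
$$
Let $\varphi(h)\in L^2(\mathcal X\times\mathbb R_+)$ be the indicator of $\{(x,y):y<h(x)\}$. The classical identity $\langle\varphi(h),\varphi(h')\rangle=\int\min\{h,h'\}$ gives
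$$
v(P,H)=1+\tfrac1\gamma-\langle u_P,\varphi(h)\rangle,\qquad u_P=\varphi(p/\gamma)+\varphi(\gamma p). \tag{2}
$$

We describe both protocols for $T\ge\log K$. For smaller $T$, a constant sampler already satisfies Theorems 4.1 and 5.1.

**Protocol 1.** Let $\rho_0=\sqrt{\log K/(2\gamma T)}$. In each round:

1. From the current weights, compute
$$
\bar h=\sum_jw_jh_j,\qquad d=\sum_jw_j(\bar h-h_j)_+,\qquad s=\max\{d/\gamma,\ \rho_0\bar h\},\qquad\rho=\int s.
$$
2. Let $\underline p=s+(\bar h-s)/\gamma$ and $\overline p=s+\gamma(\bar h-s)$. The client moves $\mathrm{clip}(p;\underline p,\overline p)$ along the segment toward $\overline p$ or $\underline p$ until its mass is one. Call the result $\hat p$.
3. With probability $\rho$, the client draws $Y$ from $s/\rho$ and sends a probe with $u=u_P$ and $\Psi_j=\varphi(h_j)-\varphi(\bar h)$. Otherwise it draws $Y$ from
$$
\lambda\,\frac{\hat p-s}{1-\rho}+(1-\lambda)\,\frac{\bar h-s}{1-\rho}.
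$$

The sample has density $\lambda\hat p+(1-\lambda)\bar h$. This is the optimal sampler of [10] around $\bar h$, with its full weight $\lambda$. Probing only narrows the band into which $p$ is clipped, and apart from $\rho_0$ it does so only where the candidates disagree.

**Theorem 4.1.** Protocol 1 is $g$-FLDP. For arbitrary inputs, every $k\in[K]$ and every bounded $f$-divergence,
$$
\mathbb E\sum_{t=1}^T\big[D_f(P_t\|\mathbf Q_t(P_t))-\mathcal R_f\big]_+\le\gamma(\gamma+1)M_f\left(\frac{9\gamma}{\tau}\sqrt{T\log K}+\mathbb E\sum_{t=1}^Tv(P_t,H_k)\right).
$$
Consequently, if $\mathcal H$ is covered by $K$ total variation balls of radius $\alpha\ge0$, then
$$
\mathcal E_T(\mathcal H,f)\le\gamma(\gamma+1)M_f\left(\frac{9\gamma}{\tau}\sqrt{T\log K}+2\alpha T\right). \tag{3}
$$

The protocol does not depend on $f$. The next theorem is the converse. It allows arbitrary side messages.

**Theorem 4.2.** Let $\mu$ be atomless and let $\alpha>0$.

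(a) Suppose $\chi_g<\infty$ and $\mathcal H$ contains $K$ centers, at pairwise total variation distance at least $\alpha$, whose neighborhoods have a common element. Then
$$
\mathcal E_T(\mathcal H,f)\ge\frac{\alpha\,\mathcal R_f}{10(\gamma+1)^3}\min\Big\{T,\frac{\sqrt{T\log K}}{\chi_g}\Big\}.
$$

(b) Suppose $g(0)=1$ and $\mathcal H$ contains infinitely many centers at pairwise distance at least $\alpha$. Then $\mathcal E_T(\mathcal H,f)\ge\alpha\mathcal R_fT/(\gamma+1)^3$ for every $T$.

The condition $g(0)=1$ holds for pure and Gaussian LDP. It excludes channels that disclose their input with positive probability.

**Corollary 4.3.** Let $D_f$ be bounded, with $f$ not affine on any neighborhood of $1$.

(a) If $\mu$ is atomless and $g(0)=1$, then $\mathcal E_T(\mathcal H,f)=o(T)$ if and only if $\mathcal H$ is totally bounded in total variation.

(b) Under $\varepsilon$-LDP with $\varepsilon\le1$, the supremum of $\mathcal E_T(\mathcal H,f)$ over sample spaces and classes of size $K$ is
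$$
\Theta\Big(\min\Big\{T,\frac{\sqrt{T\log K}}{\varepsilon}\Big\}\Big),
$$
with constants depending only on $f$ and $\gamma$. The same holds under $\nu$-GLDP with $\nu\le1$ in place of $\varepsilon$.

(c) Under $\varepsilon$-LDP and for strictly convex $f$, the lower bound in (b) holds even for i.i.d. clients.

**Example 4.4.** Let the center be an arbitrary unknown distribution on $[k]$. The neighborhoods then fill the simplex, so a fixed sampler cannot beat the global risk of [15]. For $k=1000$ and $\varepsilon=1$, this risk is $0.997$ in total variation, while $\mathcal R_f=0.091$ for $\gamma=2$. The simplex has a cover of size $(3/\alpha)^k$. By (3), the clients reach $\mathcal R_f$ with average excess $O(\sqrt{k\log T/T}/\varepsilon)$.

Similarly, suppose the center is a mixture of $k$ Gaussians on $\mathbb R^n$ with identity covariance and means in the unit ball. The average excess is then $O(\sqrt{kn\log T/T}/\varepsilon)$ for $\varepsilon\le1$.

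**Remark 4.5 (The samples suffice).** On an atomless space, public randomness removes the side message. Let the probing coin and $G_1,\dots,G_K$ be public, drawn after $P_t$ is fixed. Split $\mathcal X$ into two sets of equal $s$-mass. A probing client draws $Y$ from $s$ restricted to the set indexed by $B$. Averaged over the public randomness, $B$ is uniform, so $\mathbf Q_t$ is unchanged. Privacy holds conditionally on the public randomness.

**Remark 4.6 (KL divergence).** Suppose all inputs lie in $N_\gamma(H_k)$ for some $k$. With probability $1/T$, replace the sample by a draw from $K^{-1}\sum_jH_j$. Then $p/q\le\gamma KT$, so $x\log x$ may be continued linearly beyond $\gamma KT$. The resulting divergence is bounded, with $M_f=1+\log(\gamma KT)$ and the same $\mathcal R_f$. By convexity, the replacement costs at most $M_f$ in total. Thus Theorem 4.1 holds for KL divergence with one more logarithmic factor.

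## 5 Competing with the best sampler under pure LDP

Theorem 4.1 uses a given $\gamma$ and compares with the worst client in a neighborhood. Under pure LDP we can compare with the sampler that is best for the actual clients.

Call $m$ a *floor* of a sampler if all its output densities satisfy $m\le q\le e^\varepsilon m$. Every $\varepsilon$-LDP sampler has a floor, namely the essential infimum of its output densities; see also [17]. For $\Gamma\ge0$, a floor has *radius at most $\Gamma$* if
$$
\int m\le\frac{\Gamma+1}{\Gamma+e^\varepsilon}.
$$
We use the same term for a sampler with such a floor. The pure-LDP samplers of [10] for $N_\gamma(H)$ have radius at most $\gamma$, and those of [12] have radius at most $e^{\varepsilon/2}$.

Let $U:[0,\infty)\to\mathbb R$ be concave and continuously differentiable, with $0\le U'\le L$. We measure utility by
$$
F(P,q)=\int_{p>0}p\,U\big(\sqrt{q/p}\big).
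$$
For $U(y)=2y$, the squared Hellinger distance is $2-F$. The utility is nondecreasing in $q$, and by Cauchy–Schwarz,
$$
|F(P,q)-F(P,q')|\le L\|\sqrt q-\sqrt{q'}\|_2. \tag{4}
$$

**Protocol 2.** Let $m_1,\dots,m_K\ge0$ have radius at most $\Gamma$ and not all vanish. Let $b_j=\sqrt{m_j}$ and $\rho_0=\sqrt{\log K/(2T)}$. In each round:

1. From the current weights, compute $m=\sum_jw_jm_j$, $b=\sqrt m$, $\bar b=\sum_jw_jb_j$ and
$$
s=b(b-\bar b),\qquad\sigma=\int s,\qquad c=s+e^\varepsilon(m-s).
$$
2. If $\mathrm{clip}(p/r;m,c)$ has mass one for some $r>0$, call it $\hat q$. Otherwise let $\hat q=c$ on $\{p>0\}$. On $\{p=0\}$, let it be the convex combination of $m$ and $c$ that makes its mass $\min\{1,\int c\}$.
3. With probability $\rho_0$, the client sends a probe and a sample from a fixed density. Otherwise it proceeds to step 4.
4. If $\int c\ge1$, then with probability $\sigma$ the client sends a probe and draws $Y$ from $s/\sigma$, and otherwise it draws $Y$ from $(\hat q-s)/(1-\sigma)$. If $\int c<1$, it draws $Y$ from $c/\int c$ and independently sends a probe with probability $\sigma$.

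The probe vectors are given in (7) in Appendix B.5.

**Theorem 5.1.** Protocol 2 is $\varepsilon$-LDP. Let $q_t$ be the density of $\mathbf Q_t(P_t)$. Fix $k\in[K]$, and let $q_t'$ be any functions, possibly depending on the inputs, with $m_k\le q_t'\le e^\varepsilon m_k$ and $\int q_t'\le1$. For arbitrary inputs,
$$
\mathbb E\sum_{t=1}^T\big[F(P_t,q_t')-F(P_t,q_t)\big]\le\frac{29\,L\,e^{3\varepsilon/2}}{\tanh(\varepsilon/2)}\sqrt{(\Gamma+1)\,T\log K}.
$$

Define the *regret* against a sampler $\mathbf Q$ as $\mathbb E\sum_t[D_f(P_t\|\mathbf Q_t(P_t))-D_f(P_t\|\mathbf Q(P_t))]$.

**Corollary 5.2.** Let $\varepsilon\le1$, and fix $K$ samplers that are $\varepsilon$-LDP. Each of the following guarantees is achieved by an $\varepsilon$-LDP protocol.

(a) If the samplers have radius at most $\Gamma$, the squared Hellinger regret against each is $O(\sqrt{(\Gamma+1)T\log K}/\varepsilon)$.

(b) In the same setting, fix $\Lambda\ge1$. The KL regret is $O(\log(KT)\sqrt{\Lambda(\Gamma+1)T\log K}/\varepsilon)$ against each of the samplers that satisfies $P_t\le\Lambda\,\mathbf Q(P_t)$ for all $t$.

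(c) With no bound on the radius, the squared Hellinger regret against each is $O(T^{2/3}(\log K)^{1/3}/\varepsilon)$.

(d) On $\mathcal X=[k]$, part (a) holds against all samplers of radius at most $\Gamma$, and part (c) against all $\varepsilon$-LDP samplers, with $k\log(kT)$ in place of $\log K$.

For fixed $\Gamma$, the rate in (a) is optimal.

**Proposition 5.3.** For all $\varepsilon\le1$, $K$ and $T$, there are $K$ samplers of radius $0$ on a finite alphabet with the following property. For every $\varepsilon$-LDP protocol, some i.i.d. population of clients forces squared Hellinger regret $\Omega(\min\{T,\sqrt{T\log K}/\varepsilon\})$ against one of them.

## 6 Limitations and future direction

Our results are information-theoretic. Each round handles $K$ densities, so the protocols are inefficient when $K$ is the size of a high-dimensional cover. The rates are sharp in $T$, $K$ and $\varepsilon\le1$, but we have not optimized the dependence on $\gamma$, on $\Gamma$ or on large $\varepsilon$. For a particular infinite class, (3) need not be the exact rate.

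Two questions about regret remain open. We do not know whether $T^{2/3}$ in Corollary 5.2(c) can be reduced to $\sqrt T$. Also, total variation is covered by Theorem 4.1 but not by Theorem 5.1, and its optimal regret against the best sampler is unknown.

## References

[1] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[2] S. Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.

[3] R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.

[4] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[5] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[6] L. Dubins, E. Spanier. How to cut a cake fairly. Amer. Math. Monthly, 1961.

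[7] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[8] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[9] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.

[10] H. Ghoukasian, B. Lee, S. Asoodeh. Locally optimal private sampling: beyond the global minimax. NeurIPS, 2025. arXiv:2510.09485.

[11] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. COLT, 2020.

[12] H. Husain, B. Balle, Z. Cranko, R. Nock. Local differential privacy for sampling. AISTATS, 2020.

[13] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[14] B. Lee, H. Ghoukasian, S. Asoodeh. Locally private multi-sampling. arXiv:2612.22436, 2026.

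[15] H.-Y. Park, S. Asoodeh, S.-H. Lee. Exactly minimax-optimal locally differentially private sampling. NeurIPS, 2024.

[16] J. Sima, C. Wu, O. Milenkovic, W. Szpankowski. Online distribution learning with local private constraints. arXiv:2402.00315, 2024.

[17] S. Takakura, S. P. Liew, S. Hasegawa. Differentially private sampling from distributions via Wasserstein projection. arXiv:2605.10015, 2026.

[18] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. NeurIPS, 2020.

[19] B. Zamanlooy, M. Diaz, S. Asoodeh. Locally private sampling with public data. AISTATS, 2025.

---

**Roadmap of Appendix.** Appendix A proves four lemmas. Appendix B proves the results of Sections 3 to 5 in order.

## A Preliminary results

Put $a=1/(\gamma+1)$ and $\pi^\star=a(1+\lambda(\gamma-1))$. Substituting the definitions gives
$$
\pi^\star=\inf_{\beta\ge0}\frac{e^\beta+\gamma\delta_g(\beta)}{e^\beta+\gamma}<\gamma a,\qquad\mathcal R_f=D_f^B(\gamma a\,\|\,\pi^\star). \tag{5}
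$$
The first lemma is contained in the proofs of [10]. We include its short argument.

**Lemma A.1.** (a) For every $H$, the sampler $P\mapsto Q=\lambda P+(1-\lambda)H$ is $g$-FLDP on $N_\gamma(H)$ and satisfies $r_1q\le p\le r_2q$ there.

(b) If $Q_0,\dots,Q_\gamma$ are outputs of a $g$-FLDP sampler and $A_0,\dots,A_\gamma$ are disjoint, then $\min_iQ_i(A_i)\le\pi^\star$.

*Proof.* (a) Let $H(A)=x$. For $P,P'\in N_\gamma(H)$ we have $P(A)\le\min\{\gamma x,1-(1-x)/\gamma\}$ and $P'(A)\ge x/\gamma$. The resulting bound on $Q(A)-e^\beta Q'(A)$ vanishes at $x=0$, is linear on $[0,a]$ and is nonincreasing on $[a,1]$. At $x=a$ it equals $\pi^\star-e^\beta(1-\pi^\star)/\gamma$, which is at most $\delta_g(\beta)$ by (5). The ratio $p/q$ increases with $p/h$, and it equals $r_1$ at $1/\gamma$ and $r_2$ at $\gamma$.

(b) Let $x$ be the minimum. For every $\beta\ge0$,
$$
\gamma x\le\sum_{i\ge1}\big(e^\beta Q_0(A_i)+\delta_g(\beta)\big)\le e^\beta(1-x)+\gamma\delta_g(\beta).
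$$
Now use (5). ∎

**Lemma A.2.** If $r_1q\le\hat p\le r_2q$, then $D_f(P\|Q)\le\mathcal R_f+\gamma M_f\,\mathrm{TV}(P,\hat P)$ for every $P$ and every bounded $f$-divergence.

*Proof.* Let $\ell$ be the affine function that agrees with $f$ at $r_1$ and $r_2$, so that $\ell(1)=\mathcal R_f$. The convex function $\psi=f-\ell$ vanishes at both points. Hence
$$
\psi(x)\le A(x-r_2)_++A'(r_1-x)_+,
$$
where $A=\lim_{x\to\infty}\psi(x)/x\ge0$ and $A'=\psi(0)/r_1\ge0$. Therefore
$$
D_f(P\|Q)\le\mathcal R_f+A\int(p-r_2q)_++A'\int(r_1q-p)_+\le\mathcal R_f+(A+A')\,\mathrm{TV}(P,\hat P).
$$
Finally, $A+r_1A'=M_f-\mathcal R_f\le M_f$ and $1/\gamma\le r_1<1$, so $A+A'\le\gamma M_f$. ∎

The next lemma shows that no sampler is locally minimax at two different centers.

**Lemma A.3.** Let $\mu$ be atomless and $\mathrm{TV}(H,H')=\alpha>0$. There are $P^{(0)}\in N_\gamma(H')$ and $P^{(1)},\dots,P^{(\gamma)}\in N_\gamma(H)$ such that every $g$-FLDP sampler satisfies
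$$
\max_iD_f\big(P^{(i)}\|\mathbf Q(P^{(i)})\big)\ge(1+a^3\alpha)\mathcal R_f.
$$

*Proof.* Let $\xi=a^2\alpha$. By Lyapunov's convexity theorem for atomless measures, the set of pairs $(H(A),H'(A))$ is convex. It contains $(0,0)$, $(1,1)$ and a point $(x,x+\alpha)$. Put $y=a+\xi-a(x+\alpha)\in[0,a]$. Since $2a\le1$, the set contains
$$
a(x,x+\alpha)+y(1,1)=(a-\gamma\xi,\ a+\xi).
$$
Let $A_0$ realize this pair. Split its complement into $A_1,\dots,A_\gamma$, each of $H$-measure $a+\xi$.

Write $h^{(0)}=h'$ and $h^{(i)}=h$ for $i\ge1$. Let $\pi=\gamma a+\xi/\gamma$, and define
$$
p^{(i)}=\frac{\pi}{a+\xi}\,h^{(i)}\ \text{ on }A_i,\qquad p^{(i)}=\frac1\gamma\,h^{(i)}\ \text{ elsewhere}.
$$
This is a probability density with $P^{(i)}(A_i)=\pi$. It lies in the required neighborhood because $\pi/(a+\xi)\in[1/\gamma,\gamma]$.

By Lemma A.1(b), the output on some $P^{(i)}$ gives $A_i$ probability at most $\pi^\star<\pi$. By data processing and monotonicity in the second argument, its divergence is at least $D_f^B(\pi\|\pi^\star)$. The function $D_f^B(\cdot\|\pi^\star)$ is convex and vanishes at $\pi^\star$. So by (5),
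$$
D_f^B(\pi\|\pi^\star)\ge\frac{\pi-\pi^\star}{\gamma a-\pi^\star}\,\mathcal R_f\ge(1+\xi/\gamma)\mathcal R_f\ge(1+a^3\alpha)\mathcal R_f.\qquad∎
$$

**Lemma A.4.** Fix a $g$-FLDP protocol with $\chi_g<\infty$, and let $\omega=\min\{1,\sqrt{\log K/(2T\chi_g^2)}\}$. Let $\mathbb P_0$ be the law of the releases when the inputs are i.i.d. from a fixed population. For $j\in[K]$, let $\mathbb P_j$ be their law when each input is replaced, independently with probability $\omega$, by a draw from a law determined by $j$ and the earlier releases. For disjoint events $V_1,\dots,V_K$ determined by the releases,
$$
\frac1K\sum_j\mathbb P_j(V_j)\le0.85.
$$

*Proof.* Given the earlier releases, let $Z$ be the law of the next release under $\mathbb P_0$. Under $\mathbb P_j$ this law is $(1-\omega)Z+\omega Z'$, where $\chi^2(Z'\|Z)\le\chi_g^2$ by joint convexity. Its $\chi^2$-divergence from $Z$ is thus at most $\omega^2\chi_g^2$. Iterating over the rounds,
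$$
\mathbb E_0\big(d\mathbb P_j/d\mathbb P_0\big)^2\le(1+\omega^2\chi_g^2)^T\le\sqrt K.
$$
By Cauchy–Schwarz, $\mathbb P_j(V_j)\le K^{1/4}\mathbb P_0(V_j)^{1/2}$. Since the events are disjoint, the average is at most $K^{-1/4}\le0.85$. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 3.1

**Step 1: Privacy.** The Gaussian vector exists because its covariance is the Gram matrix of $(u/R,\sqrt{1-\|u\|^2/R^2})$ and the vectors $(\Psi_j,0)$. The law of $(G_1,\dots,G_K)$ does not depend on the input. Given this vector, each value of $B$ has probability in $[x_g,1-x_g]$. For every $\beta\ge0$,
$$
1-x_g-e^\beta x_g=1-g(x_g)-e^\beta x_g\le\delta_g(\beta).
$$
Hence the probe is $g$-FLDP.

**Step 2: One round.** Let $X_j=\eta BG_j/\rho$ if there is a probe, and $X_j=0$ otherwise. Condition on the past and on the current input. Then
$$
\mathbb EX_j=\eta\tau\sqrt{2/\pi}\,\langle u,\Psi_j\rangle/R.
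$$
Let $\sigma_j=\eta\|\Psi_j\|/\rho$, which is at most $1$ by (1). We have $e^x-1-x\le2(\cosh x-1)$, and $\cosh X_j$ does not depend on $B$. Therefore
$$
\sum_jw_j\,\mathbb E\big(e^{X_j}-1-X_j\big)\le2\rho\sum_jw_j\big(e^{\sigma_j^2/2}-1\big)\le2\rho\sum_jw_j\sigma_j^2\le2\kappa\eta^2.
$$

**Step 3: Summation.** Since $\log y\le y-1$, the increase of $\log w_k$ in one round is
$$
X_k-\log\sum_jw_je^{X_j}\ \ge\ X_k-\sum_jw_jX_j-\sum_jw_j\big(e^{X_j}-1-X_j\big).
$$
The total increase is at most $\log K$. So the left side of the proposition is at most
$$
\frac{R\sqrt{\pi/2}}{\eta\tau}\big(\log K+2\kappa\eta^2T\big)=\frac{2\sqrt\pi\,R}{\tau}\sqrt{\kappa T\log K}.\qquad∎
$$

### B.2 Proof of Theorem 4.1

**Step 1: Validity and privacy.** Since $d\le\bar h$ and $\rho_0\le1/2$, we have $s\le\bar h/2$ and $\rho_0\le\rho\le1/2$. Moreover,
$$
\bar h/\gamma\le\underline p\le\bar h\le\overline p\le\gamma\bar h.
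$$
Thus $\hat p$ is well defined, lies between $\underline p$ and $\overline p$, and belongs to $N_\gamma(\bar H)$.

The bounds $\underline p\le\hat p\le\overline p$ say exactly that $(\hat p-s)/(1-\rho)$ lies in the $\gamma$-neighborhood of $(\bar h-s)/(1-\rho)$. So the branch without a probe is $g$-FLDP by Lemma A.1(a). The other branch is $g$-FLDP by Proposition 3.1. The branch is chosen independently of the input, so the release is $(\beta,\delta_g(\beta))$-LDP for every $\beta$.

**Step 2: The cost of clipping.** We claim that
$$
\mathrm{TV}(P,\hat P)\le(\gamma+1)\Big(\sum_jw_jv(P,H_j)+\rho_0\Big). \tag{6}
$$
Clipping changes $p$ by $I=\int[(p-\overline p)_++(\underline p-p)_+]$ in $L^1$. Restoring the mass changes it by at most $I$ again. Hence $\mathrm{TV}(P,\hat P)\le I$.

We bound the two integrands pointwise. Put $y=p/\gamma-\bar h$ and
$$
A=\sum_jw_j(p/\gamma-h_j)_+=\sum_jw_j(y+\bar h-h_j)_+.
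$$
If $y\ge0$, then $A\ge y$ and $A\ge d$. If $y<0$, then $A\ge y+d$. In both cases $\gamma y+d\le(\gamma+1)A$. Therefore
$$
p-\overline p=\gamma y+(\gamma-1)s\le(\gamma+1)A+\gamma\rho_0\bar h.
$$

Next put $y'=\bar h-\gamma p$ and $A'=\sum_jw_j(h_j-\gamma p)_+$. Because $\bar h$ is the weighted mean, we also have $d=\sum_jw_j(h_j-\bar h)_+$. The same argument gives $y'+d\le2A'$. Therefore
$$
\underline p-p\le y'/\gamma+s\le A'+\rho_0\bar h.
$$
Since $\int(A+A')=\sum_jw_jv(P,H_j)$, this proves (6).

**Step 3: Learning.** We have $\|\Psi_j\|^2=\|h_j-\bar h\|_1\le2$ and
$$
\sum_jw_j\|\Psi_j\|^2=2\int d\le2\gamma\rho.
$$
Also $\|u_P\|^2=\gamma+3/\gamma\le2\gamma$. Take $S=\sqrt2$, $\kappa=2\gamma$ and $R=\sqrt{2\gamma}$. Then $\eta S=\rho_0$, so (1) holds. By (2) and Proposition 3.1,
$$
\mathbb E\sum_t\sum_jw_{t,j}\,v(P_t,H_j)\le\mathbb E\sum_tv(P_t,H_k)+\frac{8\gamma}{\tau}\sqrt{T\log K}.
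$$

**Step 4: Conclusion.** The sample has density $q=\lambda\hat p+(1-\lambda)\bar h$, so $r_1q\le\hat p\le r_2q$ by Lemma A.1(a). By Lemma A.2, the positive part of the excess risk in a round is at most $\gamma M_f\mathrm{TV}(P,\hat P)$. Combining this with (6), Step 3 and $\rho_0T\le\sqrt{T\log K}$ gives the first bound.

The integrand of $v(P,H)$ is the distance from $h$ to $[p/\gamma,\gamma p]$. Thus $P\in N_\gamma(H)$ implies $v(P,H_k)\le2\,\mathrm{TV}(H,H_k)$, which gives (3). ∎

### B.3 Proof of Theorem 4.2

Fix a protocol and centers $H_1,\dots,H_K$ at pairwise distance at least $\alpha$. Apply Lemma A.3 to every pair. Let $W_j\subset N_\gamma(H_j)$ be the finite set of the resulting distributions that were built around $H_j$.

Let $V_{t,j}$ be the event that $D_f(P\|\mathbf Q_t(P))<(1+a^3\alpha)\mathcal R_f$ for all $P\in W_j$. It is determined by the releases before round $t$. For fixed $t$, these $K$ events are disjoint by Lemma A.3. Let $P_{t,j}$ be the first element of $W_j$ on which $\mathbf Q_t$ has the largest divergence.

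**Part (a).** Let $P^\circ$ be a common element of the neighborhoods. Under $\mathbb P_0$, every input is $P^\circ$. Under $\mathbb P_j$, the input in round $t$ is $P_{t,j}$ with probability $\omega$ and $P^\circ$ otherwise, where $\omega$ is as in Lemma A.4. All inputs under $\mathbb P_j$ lie in $N_\gamma(H_j)$.

Round $t$ contributes at least $\omega\,a^3\alpha\mathcal R_f\,(1-\mathbb P_j(V_{t,j}))$ to the expected excess. Average over $j$ and apply Lemma A.4 in each round. Some $j$ then has total excess at least $0.15\,\omega Ta^3\alpha\mathcal R_f$. Since $0.15/\sqrt2>1/10$, the claim follows.

**Part (b).** Under $\mathbb P_0$, let every input be an arbitrary fixed $P^\circ$. Under $\mathbb P_j$, let the input in round $t$ be $P_{t,j}$. The function $\psi=1-g$ is concave, nondecreasing and continuous, with $\psi(0)=0$.

Let $\mathbb P^{(i)}$ follow $\mathbb P_j$ for $i$ rounds and use $P^\circ$ afterwards. Fix an event $V$ and condition on the releases before round $i$. Under both $\mathbb P^{(i-1)}$ and $\mathbb P^{(i)}$, the event $V$ is the same randomized test of release $i$. Definition 2.1 and Jensen's inequality give $\mathbb P^{(i)}(V)\le\psi(\mathbb P^{(i-1)}(V))$.

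Hence $\mathbb P_j(V)\le\psi^{\circ T}(\mathbb P_0(V))$, where $\psi^{\circ T}$ is the $T$-fold iterate. By Jensen's inequality and disjointness,
$$
\frac1K\sum_j\mathbb P_j(V_{t,j})\le\psi^{\circ T}(1/K).
$$
Some $j$ therefore has total excess at least $Ta^3\alpha\mathcal R_f(1-\psi^{\circ T}(1/K))$. Let $K\to\infty$. ∎

### B.4 Proof of Corollary 4.3

**Part (a).** If $\mathcal H$ is totally bounded, apply (3) and let $\alpha\to0$. Otherwise $\mathcal H$ has an infinite $\alpha$-separated subset for some $\alpha>0$. Since $\mathcal R_f>0$, Theorem 4.2(b) gives linear growth.

**Part (b).** In the stated ranges, $\tau$ and $\chi_g$ both have order $\varepsilon$, or $\nu$. Taking $\beta=0$ gives $\lambda\le2\delta_g(0)\le0.93$, so $\mathcal R_f$ is bounded below in terms of $f$ and $\gamma$. The upper bound follows from (3) and $D_f\le M_f$.

For the lower bound, let $\mathcal X=[0,1]\times\{0,\dots,\gamma\}$ with the uniform probability $\mu$. Put $h_j(x,i)=1+\frac12\mathrm{rad}_j(x)$, where $\mathrm{rad}_j$ is the $j$th Rademacher function. These centers are at pairwise distance $1/4$, and all their neighborhoods contain $\mu$. Apply Theorem 4.2(a).

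**Part (c).** Keep these centers and let $A_i=[0,1]\times\{i\}$. Let $P^{j,i}$ have density $\gamma h_j$ on $A_i$ and $h_j/\gamma$ elsewhere, and put $W_j=\{P^{j,0},\dots,P^{j,\gamma}\}$. We claim that there is $c_0=c_0(f,\gamma)>0$ such that, for $j\ne j'$, every $\varepsilon$-LDP sampler has risk at least $\mathcal R_f+c_0$ somewhere on $W_j\cup W_{j'}$.

By data processing, we may pass to the $4(\gamma+1)$ cells determined by $(\mathrm{rad}_j,\mathrm{rad}_{j'},i)$. This finite problem is the same for all pairs. By compactness in the sampler and in $\varepsilon\in[0,1]$, it suffices to rule out that all the risks are at most $\mathcal R_f$.

Suppose they are, and let $Q^{j,i}$ be the outputs. Under pure LDP, $\pi^\star=e^\varepsilon/(e^\varepsilon+\gamma)$ by [10, Corollary 3.7]. Data processing and strict convexity give $Q^{j,i}(A_i)\ge\pi^\star$ for all $i$. Privacy then gives $Q^{j,i}(A_i)\le1-\gamma e^{-\varepsilon}\pi^\star=\pi^\star$.

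So data processing holds with equality, and the likelihood ratio is constant on $A_i$ and on its complement. With $b_0=(\gamma+1)/(e^\varepsilon+\gamma)$, this forces $q^{j,i}=e^\varepsilon b_0h_j$ on $A_i$ and $q^{j,i}=b_0h_j$ elsewhere. The same holds for $j'$. On a cell of $A_0$ where $h_j=3h_{j'}$, we get $q^{j,0}=3e^\varepsilon q^{j',1}$. This violates privacy and proves the claim.

Now let population $j$ consist of $\mu$ with probability $1-\omega$ and a uniform element of $W_j$ otherwise. The events that $\mathbf Q_t$ has risk below $\mathcal R_f+c_0$ on all of $W_j$ are disjoint in $j$. By Lemma A.4, some population has total excess at least $0.15\,c_0\omega T/(\gamma+1)$. ∎

### B.5 Proof of Theorem 5.1

Write $E=e^{\varepsilon/2}$. All weights are positive, so every $b_j$ vanishes where $b$ does. We work on $\{b>0\}$.

**Step 1: Validity and privacy.** We have $\bar b\le b$ and $m-s=b\bar b$. Hence
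$$
0\le s\le m,\qquad\max\{b,E\bar b\}\le\sqrt c\le Eb,\qquad\sum_jw_j(b_j-b)^2=2s.
$$
The mass of $\mathrm{clip}(p/r;m,c)$ is continuous in $r$ and tends to $\int m<1$ as $r\to\infty$. If it never equals one, then $\int_{p>0}c+\int_{p=0}m\le1$. Thus $\hat q$ is well defined.

Since $m-s\le\hat q-s\le e^\varepsilon(m-s)$, sampling from $(\hat q-s)/(1-\sigma)$ is $\varepsilon$-LDP. Every other branch depends on the input only through a probe. The branch probabilities do not depend on the input, so the release is $\varepsilon$-LDP.

The probe probability is $\rho=\rho_0+(1-\rho_0)\sigma\ge\max\{\rho_0,\sigma\}$. The density $q$ of the sample is at least $(1-\rho_0)\hat q$. By monotonicity and (4), $F(P,q)\ge F(P,\hat q)-L\rho_0$.

**Step 2: Optimality conditions.** Let $x=\sqrt{\hat q}$ and $z=\sqrt p\,U'(x/\sqrt p)$, with $z=0$ where $p=0$. Then $z\ge0$ and $\|z\|_2\le L$. Let $\theta=\frac12\sqrt r\,U'(1/\sqrt r)$ if $\hat q$ was obtained with a normalizing constant $r$, and $\theta=0$ otherwise. Put $\Delta=z-2\theta x$. Pointwise,
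$$
\Delta>0\ \Rightarrow\ x=\sqrt c,\qquad\qquad\Delta<0\ \Rightarrow\ x=b.
$$
In the first case this holds because $y\mapsto U'(y)-2\theta y$ is nonincreasing and vanishes at $1/\sqrt r$, and because $x=b$ where $p=0$. In the second case $\Delta=z$, and $x=\sqrt c$ wherever $p>0$.

Suppose $\theta>0$, so that $\int\hat q=1$. Let $J=\{\hat q>m\}$. The bound on the radius gives
$$
\frac{e^\varepsilon-1}{\Gamma+e^\varepsilon}\le1-\int m=\int_J(\hat q-m)\le(1-e^{-\varepsilon})\int_J\hat q.
$$
Hence $\int_J\hat q\ge1/(\Gamma+1)$. On $J$ we have $2\theta x\le z$. Therefore $\theta\le L\sqrt{\Gamma+1}/2$.

**Step 3: A bound on each competitor.** Let $y_j=\min\{b_j,E^2b\}$ and
$$
C_j=E\Delta_+(y_j-\bar b)-\Delta_-\frac{y_j^2-b^2}{2b}+Ez(b_j-y_j)-\theta(b_j^2-y_j^2).
$$
Let $m_j\le q'\le e^\varepsilon m_j$ with $\int q'\le1$. We show that $F(P,q')-F(P,\hat q)\le\int C_j$.

Write $\sqrt{q'}=\zeta b_j$ with $1\le\zeta\le E$, and let $\phi(y)=zy-\theta y^2$. Concavity of $U$ and $\theta(\int q'-\int\hat q)\le0$ give
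$$
F(P,q')-F(P,\hat q)\le\int z(\zeta b_j-x)\le\int\big[\phi(\zeta b_j)-\phi(x)\big].
$$
The difference $\phi(\zeta b_j)-\phi(\zeta y_j)$ is at most the sum of the last two terms of $C_j$. It remains to bound $\phi(\zeta y_j)-\phi(x)$ by the sum of the first two.

If $\Delta\ge0$, concavity of $\phi$ gives the bound $\Delta(\zeta y_j-x)$. This is at most $E\Delta(y_j-\bar b)$, because $x=\sqrt c\ge E\bar b$ when $\Delta>0$.

If $\Delta<0$, then $x=b$. Since $y-b\le(y^2-b^2)/(2b)$ for all $y$,
$$
\phi(\zeta y_j)-\phi(b)\le\Delta\,\frac{\zeta^2y_j^2-b^2}{2b}\le-\Delta_-\frac{y_j^2-b^2}{2b}.
$$

**Step 4: The bounds have nonpositive average.** Let
$$
C_j'=E\Delta_+(b_j-\bar b)-\Delta_-\frac{b_j^2-b^2}{2b}.
$$
Then $\sum_jw_jC_j'=0$ by the definitions of $\bar b$ and $b$. Where $b_j=y_j$, we have $C_j=C_j'$. Elsewhere $b_j+y_j\ge2E^2b$, and
$$
\frac{C_j'-C_j}{b_j-y_j}=
\begin{cases}
\theta\,(b_j+y_j-2Ex), & \Delta\ge0,\\[4pt]
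z\Big(\dfrac{b_j+y_j}{2b}-E\Big), & \Delta<0.
\end{cases}
$$
Both expressions are nonnegative, since $x\le Eb$. Hence $\sum_jw_jC_j\le0$ pointwise.

**Step 5: The probe vectors.** In $L^2(\mu)^3\oplus\mathbb R$, define
$$
\begin{aligned}
u&=\big(E\Delta_+,\ \ 2\theta b-\Delta_-,\ \ Ez,\ \ -\theta\big),\\
\Psi_j&=\Big(y_j-b,\ \ \frac{y_j^2-b^2}{2b},\ \ b_j-y_j,\ \ \int(m_j-m)\Big).
\end{aligned}\tag{7}
$$
The vectors $\Psi_j$ do not depend on the input. Expanding gives
$$
\int C_j=\langle u,\Psi_j\rangle+E\int\Delta_+(b-\bar b),
$$
and the last term does not depend on $j$. By Steps 3 and 4, every competitor $q'$ with floor $m_k$ satisfies
$$
F(P,q')-F(P,\hat q)\le\Big\langle u,\ \Psi_k-\sum_jw_j\Psi_j\Big\rangle.
$$

Both $\Delta_+$ and $2\theta b-\Delta_-$ lie in $[0,z]$. With Step 2, this gives $\|u\|\le R:=2EL\sqrt{\Gamma+1}$.

The squared norms of the first and third components of $\Psi_j$ sum to at most $\|b_j-b\|_2^2$. The second component has norm at most $E^2\|b_j-b\|_2$. The fourth is at most $2\|b_j-b\|_2$ in absolute value, by Cauchy–Schwarz. Thus
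$$
\|\Psi_j\|^2\le6E^4\|b_j-b\|_2^2\le12E^4,\qquad\sum_jw_j\|\Psi_j\|^2\le12E^4\sigma.
$$
Take $S^2=\kappa=12E^4$. Then $\eta S=\rho_0$, so (1) holds. By Proposition 3.1 and Step 1, the left side of the theorem is at most
$$
\frac{8\sqrt{12}\,E^3L}{\tau}\sqrt{(\Gamma+1)T\log K}+L\rho_0T.
$$
Since $8\sqrt{12}+1/\sqrt2<29$, the theorem follows. ∎

### B.6 Proof of Corollary 5.2

**Part (a).** Take $U(y)=2y$ in Theorem 5.1.

**Part (b).** Let $y_0=\Lambda^{-1/2}$ and $A=1+\log(e^\varepsilon KT)$. Define $U(y)=2\log y$ for $y\ge y_0$. For $y<y_0$, put $\xi=1-y/y_0$ and
$$
U(y)=2\log y_0-2\xi-A\xi^2.
$$
This function is concave and continuously differentiable, with $L=2(1+A)\sqrt\Lambda$. Comparing power series gives $-\log(1-\xi)\le\xi+\xi^2(\frac12-\log(1-\xi))$. Hence $U(y)\le2\log y$ whenever $y^2\ge1/(\Lambda e^\varepsilon KT)$.

Run Protocol 2, and with probability $1/T$ replace the sample by a draw from $K^{-1}\sum_j(m_j/\int m_j)$. By (4), this costs at most $L$ in total utility.

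If competitor $k$ satisfies the hypothesis, the new density is at least $m_k/(KT)\ge p_t/(\Lambda e^\varepsilon KT)$. So the protocol's KL loss is at most $-F$, while the competitor's KL loss equals $-F$. Apply Theorem 5.1.

**Part (c).** The claim is trivial if $T<\log K$. Otherwise let $\Gamma+1=(T/\log K)^{1/3}$. Multiply every floor and every competing density by $(\Gamma+1)/(\Gamma+e^\varepsilon)$. The floors now have radius at most $\Gamma$. By (4), the total utility changes by $O(T/(\Gamma+1))$. Theorem 5.1 allows competitors of mass less than one, so it applies.

**Part (d).** Round each coordinate of a floor $m$ down to a multiple of $(e^\varepsilon kT^2)^{-1}$, and call the result $m'$. Replace a competing density $q$ by $q'=qm'/m$. Then
$$
\|\sqrt q-\sqrt{q'}\|_2^2\le\|q-q'\|_1\le T^{-2}.
$$
By (4), the total utility changes by at most $2$. Rounding does not increase the radius, and there are $\exp(O(k\log(kT)))$ rounded floors. ∎

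### B.7 Proof of Proposition 5.3

Let $\mathcal X$ consist of $[K]$ and $N$ further symbols. Write $\delta_x$ for the point mass at $x$. Competitor $j$ always outputs $j$. It has floor $e^{-\varepsilon}\delta_j$, and hence radius $0$.

In population $0$, the input is $\delta_x$ for a uniformly random further symbol $x$. Population $j$ replaces this input by $\delta_j$ with probability $\omega$, as in Lemma A.4.

Privacy gives $\sum_x\mathbf Q_t(x\mid\delta_x)\le e^\varepsilon$. So on population $0$, the protocol's expected loss is at least $2-2\sqrt{e/N}$, while each competitor has loss $2$.

Let $V_{t,j}$ be the event that $\mathbf Q_t(j\mid\delta_j)>e^\varepsilon/(1+e^\varepsilon)$. By privacy, these events are disjoint in $j$. Outside $V_{t,j}$, the protocol's loss on $\delta_j$ is at least $2-2\sqrt{e/(1+e)}>1/4$, while competitor $j$ has loss $0$.

By Lemma A.4, for some $j$ the regret against competitor $j$ under population $j$ is at least
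$$
\frac{0.15}{4}\,\omega T-2T\sqrt{e/N}.
$$
Since $\chi_g\le2\varepsilon$, taking $N$ large enough completes the proof. ∎
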